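# A Kernel Stein Test for Latent Variable Models at Constant Simulation Cost per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Stein test of Kanagawa et al. compares two latent variable models by running a Markov chain for every observation. Its asymptotic normality requires a burn-in that grows with the sample size. We construct a statistic that is asymptotically normal with any fixed average number $b>0$ of Markov chain steps per observation, without couplings or reversibility. Suppose that the bias after $t$ steps is $O(t^{-\beta})$ with $\beta>1/2$, and that the model scores are $s$-Hölder on $\mathbb R^D$. The asymptotic variance is then $\sigma^2+(2L-1)^2\tau^2/b$, where $\sigma^2$ is the variance with exact scores, $\tau^2$ is the Markov chain variance, and $L$ is the least integer with $(2\beta)^L>1+D/(2s)$. In particular, $L=1$ when the bias decays geometrically. Except at the points where $L$ jumps, we show that the resulting local power is minimax optimal, including the constant, among procedures that evaluate conditional scores along paths of the sampler.

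## 1 Introduction

Latent variable models explain complex observations through unobserved quantities, such as factors, cluster labels or topics. Their marginal densities are integrals that can rarely be evaluated, which makes it hard to decide which of two models fits a data set better.

The kernel Stein discrepancy (KSD) measures fit through the score function of a model (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017). Kanagawa et al. (2023) used it to compare latent variable models. They estimate the score at each of the $n$ observations by Markov chain Monte Carlo (MCMC), and insert the estimates into a U-statistic. Their main theorem states that the statistic is asymptotically normal if its bias is $o(n^{-1/2})$ and its kernel has bounded third moments. Their variance estimate needs fourth moments. To guarantee the bias condition, every chain needs a burn-in of order $\log n$ when the bias decays geometrically, and of larger order than $n^{1/(2\beta)}$ when it decays as $t^{-\beta}$. The authors ask whether the bias and moment conditions can be removed.

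The standard remedy, which they suggest, is unbiased MCMC (Glynn and Rhee, 2014; Jacob et al., 2020; Middleton et al., 2020). It has constant expected cost per observation, but the user must supply a coupling under which two chains meet. Its finite-variance guarantee asks for a moment of order greater than two of the meeting time (Atchadé and Jacob, 2024, Theorem 2.1). A bound on the bias provides no such coupling.

Without a coupling, one can apply randomized multilevel Monte Carlo (Giles, 2008; McLeish, 2011; Rhee and Glynn, 2015) to ergodic averages of doubling length, as Dorfman and Levy (2022) do. Their bounds on cost and variance are both logarithmic in the longest run. For polynomial bias, this leads to order $(\log n)^2$ steps per observation in our problem. Both remedies treat the $n$ posterior distributions as unrelated.

In this article, we share information between observations and determine the best attainable asymptotic variance. We first fit a rough approximation of the score. We then correct it by running chains for a few randomly chosen observations. The first correction is the familiar augmented inverse probability weighting (Robins et al., 1994), and is related to the fitted control variates of Oates et al. (2017). The later corrections form a multilevel sum. Each compares one long run with many independent shorter runs, which allows the run length to be raised to a power close to $2\beta$ at each level. A bounded number of levels therefore suffices. Our contributions are the limit theorem for this construction and a lower bound with the same constant.

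Section 2 reviews the KSD for latent variable models. Section 3 presents the statistic, its asymptotic normality, the test, and the lower bound. Section 4 gives examples. The proofs are in the appendices.

## 2 The kernel Stein discrepancy and latent variable models

### 2.1 Stein features

Let $k$ be a positive definite kernel on $\mathbb R^D$, continuously differentiable in both arguments, with reproducing kernel Hilbert space $\mathcal F_k$. For a model $P$ with score $\mathbf s_p=\nabla\log p$ and a data distribution $R$,
$$
\mathrm{KSD}(P\Vert R)=\bigl\Vert \mathbb E_{x\sim R}[\mathbf s_p(x)k(x,\cdot)+\nabla_xk(x,\cdot)]\bigr\Vert_{\mathcal F_k^D}.
$$
In a latent variable model, $\mathbf s_p(x)$ is the posterior mean of the conditional score $\mathbf s_p(x|z)=\nabla_x\log p(x|z)$. Like Kanagawa et al. (2023, Section 2.2), we assume the regularity needed for this identity.

For two models $P$ and $Q$, let $z$ collect the latent variables of both, with posterior $\pi(\cdot|x)$. Write $S(x|z)=(\mathbf s_p(x|z),\mathbf s_q(x|z))$ and $S(x)=(\mathbf s_p(x),\mathbf s_q(x))$. Define the feature
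$$
\xi(x,z)=S(x|z)k(x,\cdot)+(\nabla_xk(x,\cdot),\nabla_xk(x,\cdot))\in\mathcal H:=\mathcal F_k^D\oplus\mathcal F_k^D,
$$
and let $J(u,v)=(u,-v)$. With
$$
\xi_*(x)=\int\xi(x,z)\,\pi(dz|x),\qquad \mu=\mathbb E\,\xi_*(x),\qquad\theta=\langle\mu,J\mu\rangle,
$$
we have $\theta=\mathrm{KSD}^2(P\Vert R)-\mathrm{KSD}^2(Q\Vert R)$. We also put
$$
f(u)=2\langle u,J\mu\rangle,\qquad\sigma^2=\operatorname{Var}f(\xi_*(x)).
$$
Thus $\sigma^2$ is the asymptotic variance of the U-statistic with exact scores.

Theorem 1 and Theorem 2(b) below hold for any measurable feature with values in a separable Hilbert space, and any self-adjoint $J$ with $\Vert J\Vert\le1$. They therefore cover discrete Stein operators, and more generally any U-statistic kernel that is a difference of two positive definite kernels with separable feature spaces.

### 2.2 Markov chain approximation

Given $x$, let $z_1,z_2,\dots$ be a Markov chain with invariant law $\pi(\cdot|x)$. A *step* consists of generating one state and evaluating its conditional scores. A run with burn-in $t$ and $m$ retained states takes $t+m$ steps and returns
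$$
A_{t,m}=\frac1m\sum_{j=t+1}^{t+m}\xi(x,z_j).
$$
Its bias and its fluctuation are
$$
B_{t,m}(x)=\mathbb E[A_{t,m}|x]-\xi_*(x),\qquad e_{t,m}=A_{t,m}-\mathbb E[A_{t,m}|x].
$$
The statistic of Kanagawa et al. is the U-statistic with kernel $\langle A_{t,m},JA'_{t,m}\rangle$, computed from one run per observation.

## 3 A relative goodness-of-fit test with a fixed budget

### 3.1 Problem setup

We observe $x_1,\dots,x_n$ drawn independently from $R$, and test $H_0:\theta\le0$ against $H_1:\theta>0$. The letter $C$ denotes constants that do not depend on $n$, $t$ or $m$.

**Assumption 1.** For some $\beta>1/2$ and all $m\ge t\ge1$,
$$
\mathbb E\Vert\xi_*(x)\Vert^2\le C,\qquad \mathbb E\Vert B_{t,m}(x)\Vert^2\le Ct^{-2\beta},\qquad\mathbb E\Vert e_{t,m}\Vert^2\le C/m.
$$

**Assumption 2.** For some $r>2$ and all $m\ge t\ge1$, we have $\mathbb E|f(e_{t,m})|^r\le Cm^{-r/2}$. Moreover, $m\,\mathbb Ef(e_{t,m})^2\to\tau^2$ as $t\to\infty$, uniformly in $m\ge t$.

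The bias bound is a mean-square form of the condition in Kanagawa et al. (2023, Appendix B.4). The fluctuation bounds are additional, and say that ergodic averages converge at the usual rate. Appendix B.2 derives both assumptions from a standard mixing condition.

The next assumption lets us share information between observations. It places no smoothness requirement on the sampler.

**Assumption 3.** We have $C^{-1}\le k(x,x)\le C$, and $R$ has finite moments of all orders. For some $s>0$ and all $a\ge1$, the $s$-Hölder norm of $S$ on $[-a,a]^D$ is at most $Ca^C$.

Here the Hölder norm controls the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of highest order.

To cover local alternatives, we allow $R$, the models and the samplers to depend on $n$. In that case, all the bounds above are uniform in $n$, and the limit in Assumption 2 is taken as $n,t\to\infty$. We then also require that $f(\xi_*(x))^2$ be uniformly integrable, and that $\operatorname{Var}f(\xi_*(x))$ converge to a limit $\sigma^2$.

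### 3.2 Estimating the difference of discrepancies

The estimator uses an initial run length $m_1\le n/\log n$, a number $w\in(0,m_1]$, and a *pilot* approximation $\hat\xi$ of $\xi_*$ that is independent of the sample. Define
$$
t_\ell=\Bigl\lceil\frac{m_\ell}{\log m_\ell}\Bigr\rceil,\qquad
m_{\ell+1}=m_\ell\Bigl\lceil\frac{m_\ell^{2\beta-1}}{(\log m_\ell)^{2\beta+2}}\Bigr\rceil,\qquad
L=\max\Bigl\{\ell:m_\ell\le\frac n{\log n}\Bigr\}.\tag{1}
$$
For an observation $x$, let $A_\ell$ be a copy of $A_{t_\ell,m_\ell}$. Let $\bar A_{\ell-1}$ be the average of $m_\ell/m_{\ell-1}$ further copies of $A_{t_{\ell-1},m_{\ell-1}}$. All runs are independent given $x$. Put
$$
\Delta_1=A_1-\hat\xi(x),\qquad\Delta_\ell=A_\ell-\bar A_{\ell-1}\quad(2\le\ell\le L).
$$
Independently of everything else, draw independent indicators $I_\ell$ with means $\rho_\ell=w/m_\ell$, and set
$$
\Xi=\hat\xi(x)+\sum_{\ell=1}^L\frac{I_\ell}{\rho_\ell}\Delta_\ell.\tag{2}
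$$
The runs in $\Delta_\ell$ are carried out only if $I_\ell=1$. When $w=m_1$, the pilot cancels, and we take $\hat\xi=0$.

Repeating this independently for each observation gives $\Xi_1,\dots,\Xi_n$. The estimator and its jackknife variance are
$$
U_n=\frac1{n(n-1)}\sum_{i\ne j}\langle\Xi_i,J\Xi_j\rangle,\qquad v_n=(n-1)\sum_{i=1}^n(U_{n,-i}-U_n)^2,\tag{3}
$$
where $U_{n,-i}$ omits the $i$th observation.

**Theorem 1 (Asymptotic normality).** *Let Assumptions 1 and 2 hold. Suppose that $m_1\to\infty$ and $(2L-1)/w\to\kappa\in[0,\infty)$. Suppose also that either $w=m_1$, or*
$$
m_1\,\mathbb E\Vert\hat\xi(x)-\xi_*(x)\Vert^2\to0.\tag{4}
$$
*Then, with $V=\sigma^2+\kappa\tau^2$,*
$$
\sqrt n\,(U_n-\theta)\overset d\to\mathcal N(0,V),\qquad v_n\overset p\to V.\tag{5}
$$
*The total number of steps is $(1+o_p(1))\,n(2L-1)w$. If $\kappa=0$, Assumption 2 is not needed and $V=\sigma^2$.*

The proof is in Appendix A.1. The factor $2L-1$ counts the simulated terms in (2): one at the first level, and two at every later level. Asymptotically, each costs $w$ steps per observation and adds $\tau^2/w$ to the variance.

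A better pilot permits a larger $m_1$, and hence fewer levels. The next lemma shows that a pilot of nearly the usual nonparametric accuracy has negligible cost. Write $\gamma=2s/(2s+D)$.

**Lemma 1 (Pilot).** *Let Assumptions 1 and 3 hold, and let $0<\gamma'<\gamma$. Using $\lfloor n/\log n\rfloor$ observations and $o(n)$ steps, one can construct a score estimate whose feature $\hat\xi$ satisfies $\mathbb E\Vert\hat\xi(x)-\xi_*(x)\Vert^2=o(n^{-\gamma'})$.*

The proof is in Appendix A.2. Combining the two statements gives our main result.

**Theorem 2 (Asymptotic normality at a given budget).** *Let Assumptions 1 and 2 hold, and define $L_*$ in one of two ways.*

*(a) Under Assumption 3, let*
$$
L_*=\min\Bigl\{\ell\ge1:(2\beta)^\ell>1+\frac D{2s}\Bigr\}.
$$

*(b) Without Assumption 3, let $L_*=\log\log n/\log(2\beta)$.*

*Let $0<b\le\log n$ satisfy $(2L_*-1)^2/b\to\kappa<\infty$. Then (3) can be tuned to use $(1+o_p(1))\,nb$ steps in total, including the pilot, and to satisfy (5) with $V=\sigma^2+\kappa\tau^2$. In particular, in case (a), every constant $b>0$ gives*
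$$
\sqrt n\,(U_n-\theta)\overset d\to\mathcal N\Bigl(0,\ \sigma^2+\frac{(2L_*-1)^2\tau^2}{b}\Bigr).
$$
*If $\kappa=0$, Assumption 2 is not needed.*

*Proof.* By (1), $\log m_{\ell+1}/\log m_\ell\to2\beta$ uniformly in $\ell$ as $m_1\to\infty$.

In case (a), $(2\beta)^{L_*-1}\gamma\le1<(2\beta)^{L_*}\gamma$. Choose $\gamma'<\gamma$ with $(2\beta)^{L_*}\gamma'>1$. Set $m_1=\lceil n^{\gamma'}\rceil$ and $w=b/(2L_*-1)$. Since $\log m_\ell/\log n\to(2\beta)^{\ell-1}\gamma'$, we have $L=L_*$ for large $n$. Build the pilot of Lemma 1, which satisfies (4), and apply Theorem 1 to the remaining $n-o(n)$ observations.

In case (b), set $w=m_1=\lceil b/(2L_*)\rceil$. This tends to infinity and is $O(\log n)$. We have $\log m_L\asymp\log n$ and $\log m_L=(2\beta+o(1))^{L-1}\log m_1$. Hence $L/L_*\to1$, and Theorem 1 applies. ∎

**Remark 1.** A geometrically decaying bias satisfies the bound in Assumption 1 for every $\beta$. In case (a) we may then take $L_*=1$, without knowing the geometric rate. The variance is $\sigma^2+\tau^2/b$, which is what long runs would give if they needed no burn-in.

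**Remark 2.** In case (a), for any $\beta>1/2$, letting $b\to\infty$ arbitrarily slowly gives the exact-score variance $\sigma^2$. Only second moments of the simulated features are needed for this conclusion.

### 3.3 Test procedure

The coefficients in (2) sum to one. Thus $\Xi$ is the Stein feature of the same linear combination of score estimates. Once these scores are formed, (3) is computed exactly as in the original test, with $O(n^2)$ kernel evaluations. Let $\Phi$ be the standard normal distribution function, and put $c_\alpha=\Phi^{-1}(1-\alpha)$.

> **Algorithm 1: Test procedure**
>
> 1. Choose $m_1$, $w$ and the pilot as in the proof of Theorem 2, and compute (1).
> 2. For each observation not used by the pilot, draw $I_1,\dots,I_L$, run the selected chains, and form (2).
> 3. Compute $U_n$ and $v_n$ by (3).
> 4. Reject $H_0$ if $\sqrt n\,U_n>c_\alpha\sqrt{v_n}$.

Theorem 2 and Slutsky's lemma give the following guarantee.

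**Corollary 1.** *In the setting of Theorem 2, suppose that $V>0$. The test has asymptotic level $\alpha$ and is consistent against fixed alternatives. If $\sqrt n\,\theta\to\eta$, its rejection probability tends to $\Phi(\eta/\sqrt V-c_\alpha)$.*

As in the original test, we make no claim about calibration when $\theta=V=0$.

### 3.4 Optimality

One might hope to reduce the factor $(2L_*-1)^2$ by adaptive allocation, by branching the chains, or by coupling them. We now show that the assumptions do not permit this.

Call a procedure *local* if it accesses the models only as follows. It knows $k$, and the initial laws and transition kernels of the samplers. In one step, it picks any $x\in\mathbb R^D$ and a state $z$, and is told $S(x|z)$. The state must lie in the support of the initial law for $x$, or in the support of the transition law for $x$ from some state picked earlier. The choices may depend on the data, on earlier answers, and on independent randomness.

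This class contains the original test, Algorithm 1, and procedures based on any coupling of the given transition kernels.

**Theorem 3 (Lower bound).** *Fix $D\ge1$, $\beta>1/2$, $\tau>0$, $\eta>0$ and $\alpha\in(0,1)$, and let $k(x,x')=(1+\Vert x-x'\Vert^2)^{-1/2}$. Consider either case of Theorem 2. In case (a), suppose that $1+D/(2s)$ is not an integer power of $2\beta$. Let $(2L_*-1)^2/b\to\kappa\in[0,\infty]$.*

*There exist $\sigma^2>0$ and, for large $n$, nonempty families $\mathcal P_{n,0}$ and $\mathcal P_{n,1}$ of comparison problems with the following properties.*

1. *Every sequence of problems from these families satisfies Assumptions 1 and 2, and in case (a) Assumption 3, with limits $\sigma^2$ and $\tau^2$.*
2. *We have $\theta\le0$ on $\mathcal P_{n,0}$, and $\sqrt n\,\theta\to\eta$ uniformly on $\mathcal P_{n,1}$.*
3. *If a sequence of local tests uses at most $nb$ steps and satisfies $\limsup_n\sup_{\mathcal P_{n,0}}\Pr(\mathrm{reject})\le\alpha$, then*
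$$
\limsup_{n\to\infty}\ \inf_{\mathcal P_{n,1}}\Pr(\mathrm{reject})\le\Phi\Bigl(\frac\eta{\sqrt{\sigma^2+\kappa\tau^2}}-c_\alpha\Bigr).
$$

The proof is in Appendix A.3. For $\kappa<\infty$, Algorithm 1 attains the bound. To respect the hard limit of $nb$ steps, run it with budget $(1-\epsilon_n)b$, where $\epsilon_n\to0$ slowly enough, and accept $H_0$ if the limit is reached. For $\kappa=\infty$, the bound equals $\alpha$. Hence a constant budget does not suffice under Assumptions 1 and 2 alone.

Theorem 3 is a worst-case statement under our assumptions. It does not exclude gains from further structure, such as a known coupling that meets quickly, or the direct use of likelihood values.

## 4 Examples

**Gaussian likelihoods.** In probabilistic principal component analysis, the marginal score is linear. More generally, let $p(x|z)=\mathcal N(x;g(z),I)$ with a bounded decoder $g$. Then $\mathbf s_p(x)=\mathbb E[g(z)|x]-x$, and the derivatives of the first term are posterior cumulants of $g(z)$, which are bounded.

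For two models of either kind, Assumption 3 holds for every $s$, provided that $k$ is translation invariant and $R$ has all moments. We may then take $L_*=1$ for every $\beta>1/2$. Any sampler satisfying Assumptions 1 and 2 gives the variance $\sigma^2+\tau^2/b$.

**Lipschitz scores.** For fixed $s$ and $\beta$, the factor $(2L_*-1)^2$ grows as $(\log D)^2$. The table compares the two guarantees for $s=1$ and $D=100$.

| Bias | Burn-in per observation, original theorem | $L_*$ | Variance in Theorem 2 at constant $b$ |
|---|---|---|---|
| $t^{-1}$ | $\gg n^{1/2}$ | 6 | $\sigma^2+121\tau^2/b$ |
| $t^{-2}$ | $\gg n^{1/4}$ | 3 | $\sigma^2+25\tau^2/b$ |
| $t^{-4}$ | $\gg n^{1/8}$ | 2 | $\sigma^2+9\tau^2/b$ |
| geometric | order $\log n$ | 1 | $\sigma^2+\tau^2/b$ |

These are limits as $n\to\infty$. When $D/s$ is large, $m_1$ grows slowly and the limits may be approached slowly. We have not studied finite-sample performance.

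## 5 Conclusion

We have shown that the kernel Stein comparison of latent variable models does not need a growing number of MCMC steps per observation. With any positive Hölder smoothness of the scores, a constant average budget gives asymptotic normality and a consistent jackknife variance estimate. The worst-case price of the initialization bias is the factor $(2L_*-1)^2$ in the Monte Carlo variance. Without smoothness, order $(\log\log n)^2$ steps per observation are necessary and sufficient for polynomial bias.

The optimal constant remains open when $1+D/(2s)$ is an integer power of $2\beta$. Our tuning also uses lower bounds on $\beta$ and $s$, and a data-driven choice would be useful.

## A Proofs

### A.1 Proof of Theorem 1

We say that random variables $G_n$ satisfy the *Lindeberg condition* if $\mathbb E[G_n^2\mathbf 1\{|G_n|>\epsilon\sqrt n\}]\to0$ for every $\epsilon>0$. The condition is preserved under addition. It holds if $G_n^2$ is uniformly integrable, or if $G_n\to0$ in $L^2$.

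We may assume that the pilot is deterministic. Indeed, by Markov's inequality, (4) holds uniformly over a set of pilot realizations whose probability tends to one. A conclusion valid for every deterministic sequence of such realizations holds uniformly over them. The $\Xi_i$ are now i.i.d.

**The schedule.** For large $m_1$, the ceiling in the definition of $m_{\ell+1}$ is at least two and at most twice its argument. Hence $m_{\ell+1}\ge2m_\ell$ and
$$
m_{\ell+1}t_\ell^{-2\beta}\le2(\log m_\ell)^{-2}\le 2(\log m_1)^{-2}\to0.\tag{6}
$$
Since $m_L^{2\beta}\ge m_{L+1}>n/\log n$, we also have
$$
nt_L^{-2\beta}\le2(\log n)(\log m_L)^{-2}\to0.\tag{7}
$$
By hypothesis $L/w$ is bounded, so $w$ is bounded away from zero.

**The cost.** Uniformly in $\ell$, we have $t_\ell=o(m_\ell)$. When selected, the first level takes $(1+o(1))m_1$ steps, and level $\ell\ge2$ takes $(2+o(1))m_\ell$ steps. The total cost thus has mean $(1+o(1))n(2L-1)w$. Its variance is at most
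$$
Cn\sum_\ell\rho_\ell m_\ell^2\le Cnwm_L=o(n^2w^2).
$$
Chebyshev's inequality gives the cost claim.

**Decomposition.** Put $d_\ell=\mathbb E[\Delta_\ell|x]$ and $\tilde\Delta_\ell=\Delta_\ell-d_\ell$. Telescoping gives $\hat\xi+\sum_\ell d_\ell=\xi_*+B_{t_L,m_L}$. Therefore $\Xi=\xi_*(x)+X+Y$, where
$$
X=\sum_{\ell=1}^L\frac{I_\ell}{\rho_\ell}\tilde\Delta_\ell,\qquad Y=B_{t_L,m_L}(x)+\sum_{\ell=1}^L\Bigl(\frac{I_\ell}{\rho_\ell}-1\Bigr)d_\ell.
$$
The terms of $Y$ are orthogonal, so
$$
\mathbb E\Vert Y\Vert^2=\mathbb E\Vert B_{t_L,m_L}\Vert^2+\frac1w\sum_{\ell=1}^L(1-\rho_\ell)m_\ell\,\mathbb E\Vert d_\ell\Vert^2.
$$
For $\ell\ge2$, we have $m_\ell\mathbb E\Vert d_\ell\Vert^2\le Cm_\ell(t_\ell^{-2\beta}+t_{\ell-1}^{-2\beta})$, which tends to zero uniformly by (6). The summand with $\ell=1$ vanishes if $w=m_1$, and otherwise tends to zero by (4) and (6). Thus $\mathbb E\Vert Y\Vert^2\to0$.

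Given $x$, the terms of $X$ are independent and centered. By Assumption 1,
$$
\mathbb E\Vert X\Vert^2=\frac1w\sum_\ell m_\ell\,\mathbb E\Vert\tilde\Delta_\ell\Vert^2\le C\,\frac{2L-1}w.\tag{8}
$$
It follows that $\mathbb E\Vert\Xi\Vert^2\le C$, and so $\mathbb E\langle\Xi_1,J\Xi_2\rangle^2\le C$.

**Bias and projection.** Let $\mu_n=\mathbb E\Xi$. By (7),
$$
\Vert\mu_n-\mu\Vert=\Vert\mathbb EB_{t_L,m_L}\Vert=o(n^{-1/2}).
$$
Hence $\mathbb EU_n=\langle\mu_n,J\mu_n\rangle=\theta+o(n^{-1/2})$. Twice the first Hoeffding projection of the kernel is
$$
G_n=2\langle\Xi-\mu_n,J\mu_n\rangle=f(\xi_*(x)-\mu)+f(X)+o_{L^2}(1).
$$
The two main terms are uncorrelated, because $\mathbb E[X|x]=0$. The first satisfies the Lindeberg condition and has limiting variance $\sigma^2$. If $\kappa=0$, the second tends to zero in $L^2$ by (8).

Suppose that $\kappa>0$. Write $\tau_\ell^2=m_\ell\mathbb Ef(e_{t_\ell,m_\ell})^2$, which tends to $\tau^2$ uniformly in $\ell$. Conditional independence of the runs gives
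$$
\mathbb Ef(X)^2=\frac1w\Bigl\{\tau_1^2+\sum_{\ell=2}^L(\tau_\ell^2+\tau_{\ell-1}^2)\Bigr\}\to\kappa\tau^2.
$$
Next, $\Vert f(\tilde\Delta_\ell)\Vert_{L^r}^2\le C/m_\ell$. This follows from Assumption 2 and the Marcinkiewicz–Zygmund inequality, applied given $x$ to the runs in $\bar A_{\ell-1}$. Rosenthal's inequality given $x$, followed by Minkowski's inequality in $L^{r/2}$, now yields
$$
\begin{aligned}
\mathbb E|f(X)|^r&\le C\Bigl\{\Bigl(\sum_\ell\frac1{\rho_\ell m_\ell}\Bigr)^{r/2}+\sum_\ell\rho_\ell^{1-r}m_\ell^{-r/2}\Bigr\}\\
&\le C\bigl\{(L/w)^{r/2}+(L/w)\,w^{2-r}m_L^{r/2-1}\bigr\}=o(n^{r/2-1}).
\end{aligned}
$$
So $f(X)$ satisfies the Lindeberg condition.

In both cases, $G_n$ satisfies the Lindeberg condition and $\mathbb EG_n^2\to V$. Lemma 2 in Appendix B.1 gives (5). ∎

### A.2 Proof of Lemma 1

We interpolate by polynomials on small cubes. The nodes are chosen by volume sampling, and the determinant calculation is a leave-one-out version of that in Dereziński and Warmuth (2017).

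**Construction.** Fix $\gamma''\in(\gamma',\gamma)$ and a small $\epsilon>0$. Partition $\Omega_n=[-n^{\epsilon^2},n^{\epsilon^2}]^D$ into $N$ congruent cubes with side of order $n^{-\gamma''/(2s)}$. Let $T=\lceil n^{\gamma''}\rceil$, so that $NT\asymp n^{D\epsilon^2+\gamma''/\gamma}$. Take $\epsilon$ small enough that $2\epsilon<\gamma''-\gamma'$ and, for large $n$, both $NT\le n^{1-\epsilon}$ and the Hölder norm of $S$ on $\Omega_n$ is at most $n^\epsilon$.

Take $n_0=\lfloor n/\log n\rfloor$ observations, and let $d$ be the number of monomials of degree less than $s$. In each cube, do the following.

1. Form the matrix whose rows are these monomials evaluated at the observations in the cube.
2. Choose a set of as many rows as the rank, with probability proportional to its Gram determinant.
3. At each chosen observation, estimate $S$ by one run with $t=m=T$.
4. Interpolate each coordinate by the polynomial of least coefficient norm, and clip its values to $[-n^\epsilon,n^\epsilon]$.

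This defines $\hat S$ on the occupied cubes. Put $\hat S=0$ elsewhere. The cost is at most $2dNT=o(n)$ steps.

**Error.** Since $k(x,x)$ is bounded above and below, it suffices to treat one coordinate of $S$. Add an independent test point $x_0\sim R$. For the analysis, attach the output $y_i$ of an independent run to each of the $n_0+1$ points. Assumption 1 gives $\mathbb E(y_i-S(x_i))^2\le C/T$. The piecewise Taylor polynomial $g$ of $S$ satisfies $|g-S|^2\le Cn^{2\epsilon-\gamma''}$ on $\Omega_n$.

Fix a cube, and consider those of the $n_0+1$ points that lie in it. Let $y$ be their vector of outputs. Let $X$ be their monomial matrix, written in an orthonormal basis of its row space, so that it has $d'\le d$ independent columns. The leverages $\lambda_i=X_i(X^\top X)^{-1}X_i^\top$ sum to $d'$. Hence at most $2d$ of them exceed $1/2$.

Let $\hat y_i$ be the unclipped prediction at $x_i$ built from the other points. If $\lambda_i\le1/2$, the other rows still have rank $d'$. By the Cauchy–Binet formula, a set $\mathcal S\not\ni i$ of size $d'$ is then chosen with probability
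$$
\frac{\det(X_{\mathcal S})^2}{(1-\lambda_i)\det(X^\top X)}.
$$
For a set of positive probability, the Schur complement formula gives
$$
|y_i-\hat y_i|=\frac{|\det[X,y]_{\mathcal S\cup\{i\}}|}{|\det X_{\mathcal S}|}.
$$
Each set of size $d'+1$ arises as $\mathcal S\cup\{i\}$ in $d'+1$ ways. Using Cauchy–Binet again,
$$
\sum_{i:\lambda_i\le1/2}\mathbb E_{\mathcal S}(y_i-\hat y_i)^2\le2(d'+1)\frac{\det([X,y]^\top[X,y])}{\det(X^\top X)}=2(d'+1)\min_c\Vert y-Xc\Vert^2.
$$
The minimum is at most $\sum_i(y_i-g(x_i))^2$.

Clipping does not increase the distance to $S(x_i)$. At points of high leverage, it bounds the squared error by $4n^{2\epsilon}$. Sum over the cubes and use the exchangeability of the $n_0+1$ points to obtain
$$
\mathbb E(\hat S(x_0)-S(x_0))^2\le C\Bigl\{\frac1T+n^{2\epsilon-\gamma''}+\frac{n^{2\epsilon}N}{n_0}\Bigr\}+\mathbb E[S(x_0)^2\mathbf 1\{x_0\notin\Omega_n\}].
$$
For large $n$, $N/n_0\le1/T$. The last term is $O(1/n)$, since $S$ grows polynomially and $R$ has all moments. The error is therefore $O(n^{2\epsilon-\gamma''})=o(n^{-\gamma'})$. ∎

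### A.3 Proof of Theorem 3

We use Le Cam's method of comparing two mixtures of problems. The score of $P$ is shifted by an amount $\delta$ of order $n^{-1/2}$. The sampler reveals the shift in stages, and Gaussian perturbations hide all but a fraction $1/(2L-1)$ of it from each step.

In case (b), put $s=\gamma=0$, and read the Hölder norm as the supremum norm. In this proof, $x^1$ is the first coordinate of $x$, and $\mathbf e$ is the first unit vector.

**Step 1: a base problem.** Let $R_\infty$ be uniform on $\Omega=[-1/2,1/2]^D$. Put $\lambda=2\sqrt{1+D}$, $P_0=\mathcal N(\lambda\mathbf e,I)$ and $Q=\mathcal N(-\lambda\mathbf e,I)$. The model $Q$ has a trivial latent variable. The difference of the two Stein kernels is
$$
H_0(x,x')=-2\lambda(x^1+x'^1)k(x,x').
$$
The function $F(x)=2\int H_0(x,x')R_\infty(dx')$ is continuous and odd, and is negative where $x^1=1/2$. Hence $\sigma^2:=\int F^2dR_\infty>0$.

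The first coordinate of the mean Stein feature of $P_0$ is
$$
W(x)=\int\{(\lambda-x'^1)k(x',x)+\partial_{x'^1}k(x',x)\}R_\infty(dx').
$$
On $\Omega^2$ we have $(1+D)^{-1/2}\le k\le1$ and $|\partial_{x'^1}k|\le1$. So $W\ge1/2$ on $\Omega$.

Partition $\Omega$ into $N=h^{-D}$ cubic cells of side $h=1/\lceil n^{1/(2s+D)}\rceil$, with centers $u_1,\dots,u_N$. The *core* of a cell is the concentric cube of side $h/2$. Let $R_0$ be uniform on the union of the cores. It is symmetric, and converges weakly to $R_\infty$.

Fix a smooth $\chi$, supported in the interior of $\Omega$ and equal to one near $[-1/4,1/4]^D$. Define
$$
\phi_j(x)=\frac{\tau\,(x^1-u_j^1)}{2W(u_j)}\,\chi\Bigl(\frac{x-u_j}h\Bigr).
$$
On core $j$, we have $\nabla\phi_j=\tau\mathbf e/(2W(u_j))$. For any coefficients $c_j$, the Hölder norm of $\sum_jc_j\nabla\phi_j$ is at most $Ch^{-s}\max_j|c_j|$. We call the complement of $\Omega$ cell $0$, and put $\phi_0=0$.

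**Step 2: the random perturbations.** Set
$$
\varrho=\frac{h^s}{\log n},\qquad a_0=0,\qquad a_1=\lceil\varrho^{-2}\log n\rceil,\qquad a_{\ell+1}=\lceil a_\ell^{2\beta}\log n\rceil\quad(\ell\ge1).
$$
Let $K$ be the number of $\ell\ge1$ with $a_\ell^{2\beta}\le n$. In this proof, $L$ denotes $K+1$. The recursion gives
$$
\log a_\ell=(2\beta)^{\ell-1}(\gamma\log n+c_{n,\ell}\log\log n),
$$
with $c_{n,\ell}$ between two positive constants for large $n$. Thus $L=L_*$ for large $n$ in case (a), and $L/L_*\to1$ in case (b). In both cases $L^2=o(\log n)$.

Define the staircase
$$
\omega(t)=\frac{1+2\,\#\{1\le\ell\le K:a_\ell<t\}}{2L-1},
$$
which equals one for $t>a_K$. Draw independent variables $G_{j0}\sim\mathcal N(0,\varrho^2)$ and $G_{j\ell}\sim\mathcal N(0,a_\ell^{-2\beta})$, for $1\le\ell\le K$. Put
$$
M_j(t)=\delta\omega(t)+G_{j0}+\sum_{1\le\ell\le K:\ a_\ell\ge t}G_{j\ell},\qquad M_j(\infty)=\delta+G_{j0}.\tag{9}
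$$

If $\kappa<\infty$, let $V=\sigma^2+\kappa\tau^2$, $d_1=\eta/V$ and $d_2=\kappa\tau\eta/V$. If $\kappa=\infty$, let $V=\infty$, $d_1=0$ and $d_2=\eta/\tau$. In either case, $d_1\sigma^2+d_2\tau=\eta$. The two hypotheses are as follows.

- Under hypothesis 0, $R=R_0$ and $\delta=\delta_0:=-n^{-1/2}(\log n)^{-1/4}$.
- Under hypothesis 1, $dR=(1+d_1F/\sqrt n)\,dR_0$ and $\delta=\delta_0+d_2/\sqrt n$.

The second $R$ is a probability measure for large $n$, because $F$ is bounded and odd.

**Step 3: the model and its sampler.** Let $P$ have density
$$
p(x)\propto p_0(x)\exp\Bigl\{\sum_jM_j(\infty)\phi_j(x)\Bigr\},
$$
and a real latent variable with posterior $\mathcal N(\sum_j\phi_j(x),1)$. This joint law determines the prior and the likelihood. For $x$ in cell $j$,
$$
\mathbf s_p(x|z)=\mathbf s_p(x)+(z-\phi_j(x))\nabla\phi_j(x).
$$

Fix an integer $T>\max(nb,a_K)$, and a large integer $N'$ to be chosen below. Add to the latent space the states $(j,t,y)$ with $0\le j\le N$, $1\le t\le T$ and $1\le y\le N'$. They have prior mass zero, and likelihoods
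$$
p(x|j,t,y)\propto p_0(x)\exp\{(M_j(t)+\varepsilon_{jty})\phi_j(x)\},
$$
where the $\varepsilon_{jty}$ are further independent standard normal variables.

For $x$ in cell $j$, the sampler is defined as follows, with each new label drawn uniformly and independently.

- It starts at $(j,1,y)$.
- From $(j,t,\cdot)$ with $t<T$, it moves to $(j,t+1,y)$.
- From $(j',\cdot,\cdot)$ with $j'\ne j$, it moves to $(j,1,y)$.
- From $(j,T,\cdot)$ or a real state, it draws from the posterior.

The posterior is invariant, and the sampler does not depend on $(\delta,G,\varepsilon)$.

**Step 4: properties 1 and 2.** Under either hypothesis, each cell has $R$-mass at most $2/N$ for large $n$. The following events have joint probability tending to one.

(i) $\max_j|G_{j0}|\le2\varrho\sqrt{\log n}$. This follows from a union bound, since $N=O(n)$.

(ii) $N^{-1}\sum_{j=1}^NG_{j\ell}^2\le2a_\ell^{-2\beta}$ for all $1\le\ell\le K$. This follows from Chebyshev's inequality, since $K/N\to0$.

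(iii) $\Vert\sum_jG_{j0}\int\nabla\phi_j(x)k(x,\cdot)R(dx)\Vert\le(n\log n)^{-1/2}$. Indeed, the squared norm has mean at most $C\varrho^2/N\le C/(n\log^2n)$.

(iv) For every $(j,t)$, the empirical distribution of $(\varepsilon_{jty})_y$ has mean within $T^{-\beta}$ of zero, variance within $1/n$ of one, and fourth moment at most four. We choose $N'$ large enough for this.

Let $\mathcal P_{n,i}$ consist of the problems under hypothesis $i$ that satisfy (i)–(iv). All limits in this step are uniform over these families.

By (i), and because $h^{-s}|\delta|\to0$, the Hölder norm of $\mathbf s_p-\mathbf s_{p_0}$ tends to zero. This gives Assumption 3 in case (a). In both cases, $\mu$ converges in $\mathcal H$ to its value for $(P_0,Q,R_\infty)$. Hence $f(\xi_*(x))\to F(x)$ uniformly on $\Omega$, and its variance tends to $\sigma^2$. Writing $\mu_p$ for the component of $\mu$ that belongs to $P$, we also obtain
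$$
2\,\mu_p(x)^\top\nabla\phi_j(x)\to\tau\quad\text{uniformly over }j\ge1\text{ and }x\text{ in core }j.\tag{10}
$$

By (ii) and (iv), the $L^2(R)$ norm of the bias at time $t\le T$ is at most
$$
C\Bigl\{|\delta|\mathbf 1\{t\le a_K\}+\sum_{\ell:\ a_\ell\ge t}a_\ell^{-\beta}+T^{-\beta}\Bigr\}\le Ct^{-\beta}.
$$
Here we used $a_{\ell+1}\ge2a_\ell$ and, when $K\ge1$, $|\delta|\le Cn^{-1/2}\le Ca_K^{-\beta}$. The bias is zero for $t>T$.

Given $x$ in core $j$, the conditional scores at different times are independent. Each differs from its mean by $\nabla\phi_j(x)$ times a scalar with variance $1+O(1/n)$ and bounded fourth moment. Together with (10), this proves Assumptions 1 and 2, with $r=4$ and limit $\tau^2$.

Finally, $\mu_p$ is the mean feature of $P_0$ under $R$, plus $\sum_j(\delta+G_{j0})\int\nabla\phi_j(x)k(x,\cdot)R(dx)$. Expanding its squared norm, and using (iii) and (10), gives
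$$
\theta=\iint H_0\,dR\,dR+\delta(\tau+o(1))+O((n\log n)^{-1/2}).
$$
Under hypothesis 0, the integral vanishes by symmetry, so $\theta<0$ for large $n$. Under hypothesis 1, it equals $(d_1\sigma^2+o(1))/\sqrt n$, so $\sqrt n\,\theta\to\eta$.

**Step 5: the information in a set of steps.** We now average over $(G,\varepsilon)$ without conditioning on (i)–(iv). A local procedure with fewer than $T$ steps never reaches a real state. Each step therefore reveals at most one number $M_j(t)+\varepsilon_{jty}$. A state of depth $t>1$ in cell $j$ can be picked only after one of depth $t-1$ in that cell.

Consequently, the procedure can be simulated with $\lfloor nb\rfloor$ queries $(j,t)$, each returning $M_j(t)$ plus fresh standard normal noise. For a repeated state, we make the query and discard its answer. Unused steps become queries of depth one. In every cell, the number of queries is at least the largest depth queried.

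Consider a fixed list of queries with this property. By (9), the answers are Gaussian with mean $\delta\boldsymbol\omega$ and covariance $I+X\Gamma X^\top$. Here $\boldsymbol\omega$ lists the values $\omega(t)$, $\Gamma$ is the covariance of $G$, and $X$ holds the coefficients of $G$ in (9). The Fisher information about $\delta$ is
$$
\mathcal I=\boldsymbol\omega^\top(I+X\Gamma X^\top)^{-1}\boldsymbol\omega=\min_g\{\Vert\boldsymbol\omega-Xg\Vert^2+g^\top\Gamma^{-1}g\}.\tag{11}
$$

We bound the minimum by choosing $g$ in each cell. Suppose that cell $j$ receives $n_j$ queries. Let $\ell$ be the number of thresholds $a_1,\dots,a_K$ strictly below its largest depth, so that $n_j\ge a_\ell$. Take
$$
g_{j0}=\frac{2\ell}{2L-1},\qquad g_{ji}=-\frac2{2L-1}\quad(1\le i<\ell),\qquad g_{ji}=0\quad\text{for all other }i\ge1.
$$
A query in this cell has residual $1/(2L-1)$ if its depth exceeds $a_\ell$, and $-1/(2L-1)$ otherwise.

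The penalty is zero if $\ell=0$. For $\ell\ge1$, the inequalities $\varrho^{-2}\le a_1/\log n$ and $a_i^{2\beta}\le a_{i+1}/\log n$ bound it by
$$
\frac{4\ell^2\varrho^{-2}+4\sum_{1\le i<\ell}a_i^{2\beta}}{(2L-1)^2}\le\frac{8L^2\,n_j}{(2L-1)^2\log n}.
$$
Summing over the cells shows that, for every admissible list,
$$
\mathcal I\le\bar{\mathcal I}:=\frac{nb}{(2L-1)^2}\Bigl(1+\frac{8L^2}{\log n}\Bigr).\tag{12}
$$

**Step 6: adaptive queries.** For a fixed list, the $i$th answer $Z_i$, given the earlier ones, has law $\mathcal N(l_i+\delta c_i,\nu_i^2)$. The term $l_i$ is linear in the earlier answers and does not involve $\delta$. The numbers $c_i$ and $\nu_i$ depend only on the first $i$ queries. Comparing coefficients of $\delta^2$ in the log-likelihood gives $\sum_ic_i^2/\nu_i^2=\mathcal I$.

Now condition on the data and on the procedure's own randomness, both of which are independent of $(G,\varepsilon)$. Each query is a function of the earlier answers. The joint density of the answers is therefore given by the fixed-list formula, evaluated at the realized queries. The conditional laws above remain valid, with predictable $c_i$ and $\nu_i$.

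Give the procedure one extra answer, with conditional law $\mathcal N(\delta\sqrt{\bar{\mathcal I}-\mathcal I},1)$. Including it, $\sum_ic_i^2/\nu_i^2=\bar{\mathcal I}$ is deterministic. Put
$$
Z=\sum_i\frac{c_i(Z_i-l_i-\delta_0c_i)}{\nu_i^2}.
$$
Under hypothesis 0, successive conditioning gives $\mathbb E\exp(uZ-u^2\bar{\mathcal I}/2)=1$ for every real $u$. Hence $Z\sim\mathcal N(0,\bar{\mathcal I})$, independently of the data.

**Step 7: the power bound.** The likelihood ratio $\Lambda_n$ of the two mixtures satisfies
$$
\log\Lambda_n=\sum_{i=1}^n\log\Bigl(1+\frac{d_1F(x_i)}{\sqrt n}\Bigr)+\frac{d_2}{\sqrt n}Z-\frac{d_2^2\bar{\mathcal I}}{2n}.
$$
For $0<\kappa<\infty$, (12) gives $d_2^2\bar{\mathcal I}/n\to d_2^2/\kappa$, and $d_1^2\sigma^2+d_2^2/\kappa=\eta^2/V$. For $\kappa\in\{0,\infty\}$, we have $d_2^2\bar{\mathcal I}/n\to0$ and $d_1^2\sigma^2=\eta^2/V$. A Taylor expansion and the central limit theorem now show that, under hypothesis 0,
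$$
\log\Lambda_n\overset d\to\mathcal N(-v/2,v),\qquad v=\eta^2/V.
$$

For any test $\psi$ and any $c>0$,
$$
\mathbb E_1\psi\le c\,\mathbb E_0\psi+1-\mathbb E_0\min(\Lambda_n,c).
$$
The events (i)–(iv) have probability tending to one. So the level condition gives $\limsup\mathbb E_0\psi\le\alpha$, and the least power over $\mathcal P_{n,1}$ is at most $\mathbb E_1\psi+o(1)$. Taking $c=\exp(c_\alpha\sqrt v-v/2)$ and passing to the limit yields $\limsup\mathbb E_1\psi\le\Phi(\sqrt v-c_\alpha)$. This is property 3. ∎

## B Auxiliary results

### B.1 U-statistics in triangular arrays

The following lemma is a routine use of the decomposition of Hoeffding (1948), and we do not claim it as new. For general kernels, it replaces the third- and fourth-moment conditions of Kanagawa et al. by a Lindeberg condition.

**Lemma 2.** *Let $U_n$ be a U-statistic of i.i.d. variables $Y_1,\dots,Y_n$ with symmetric kernel $H$, where the law and the kernel may depend on $n$. Put $\theta_n=\mathbb EU_n$ and $G(y)=2\{\mathbb EH(y,Y_2)-\theta_n\}$. Suppose that $\operatorname{Var}H(Y_1,Y_2)=o(n)$, that $\mathbb EG(Y_1)^2\to V$, and that $G(Y_1)$ satisfies the Lindeberg condition. Then $\sqrt n(U_n-\theta_n)\overset d\to\mathcal N(0,V)$, and the jackknife variance tends to $V$ in probability.*

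*Proof.* Write $H(y,y')=\theta_n+\{G(y)+G(y')\}/2+\Psi(y,y')$. The kernel $\Psi$ is degenerate, and $\mathbb E\Psi^2=o(n)$. Its U-statistic has variance $2\mathbb E\Psi^2/\{n(n-1)\}=o(1/n)$. The first claim follows from the Lindeberg–Feller theorem, or from Chebyshev's inequality if $V=0$.

Let $\bar H_i=(n-1)^{-1}\sum_{j\ne i}H(Y_i,Y_j)$. Since $U_{n,-i}-U_n=2(U_n-\bar H_i)/(n-2)$,
$$
v_n(H)=\frac{4(n-1)}{(n-2)^2}\sum_i(\bar H_i-U_n)^2.
$$
Thus $v_n^{1/2}$ is a seminorm in $H$ that vanishes on constants.

For the linear part of $H$, $v_n$ is the sample variance of the $G(Y_i)$. Truncation at $\epsilon\sqrt n$ gives
$$
\mathbb E\Bigl|\frac1n\sum_iG(Y_i)^2-\mathbb EG^2\Bigr|\le\epsilon(\mathbb EG^2)^{1/2}+o(1),
$$
so this sample variance tends to $V$ in probability. For the degenerate part, $\mathbb Ev_n(\Psi)\le4n\,\mathbb E\Psi^2/(n-2)^2\to0$. The triangle inequality completes the proof. ∎

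### B.2 A sufficient condition for Assumptions 1 and 2

**Lemma 3.** *Consider a fixed problem with $\mathbb E\Vert\xi_*(x)\Vert^2<\infty$, and put $\zeta_t=\xi(x,z_t)-\xi_*(x)$. Suppose that the law of $z_t$ converges to $\pi(\cdot|x)$ in total variation for $R$-almost every $x$. Suppose also that, for some $r>2$ and $\beta>1$,*
$$
\sup_{t\ge1}\bigl\Vert\mathbb E[\zeta_{t+j}|x,z_t]\bigr\Vert_{L^r}\le C(1+j)^{-\beta}\qquad(j\ge0).
$$
*Then Assumptions 1 and 2 hold.*

*Proof.* Taking $t=1$ and using Jensen's inequality gives $\Vert\mathbb E[\zeta_i|x]\Vert_{L^r}\le Ci^{-\beta}$, which is the bias bound.

Let $\mathcal G_i=\sigma(x,z_1,\dots,z_i)$. The usual martingale decomposition reads
$$
\zeta_i-\mathbb E[\zeta_i|x]=\sum_{j=0}^{i-1}\bigl(\mathbb E[\zeta_i|\mathcal G_{i-j}]-\mathbb E[\zeta_i|\mathcal G_{i-j-1}]\bigr).
$$
For fixed $j$, the summands are martingale differences in $i$, with $L^r$ norm at most $2C(1+j)^{-\beta}$. Apply Burkholder's inequality in Hilbert space and sum over $j$. This gives $\Vert e_{t,m}\Vert_{L^r}\le Cm^{-1/2}$.

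Finally, $c_{i,j}=\mathbb E\operatorname{Cov}(f(\zeta_i),f(\zeta_{i+j})|x)$ satisfies $|c_{i,j}|\le C(1+j)^{-\beta}$. As $i\to\infty$, the law of $(x,z_i,z_{i+j})$ converges in total variation. The products $f(\zeta_i)f(\zeta_{i+j})$ are bounded in $L^{r/2}$, and the conditional means tend to zero in $L^2$. Hence $c_{i,j}$ has a limit $c_j$. Dominated convergence gives the limit in Assumption 2, with $\tau^2=c_0+2\sum_{j\ge1}c_j$. ∎
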